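\documentclass[11pt,reqno]{amsart}
\usepackage{mathtools,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\avg}{avg}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}

\begin{document}
\title[No low-distortion dimension reduction for the containment distance]{No low-distortion dimension reduction for the containment distance between positive definite matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

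\begin{abstract}
We study the geometric distance $\delta_2^+$ of Lim, Sepulchre, and Ye, an asymmetric distance that measures how far one ellipsoid is from being contained in another. We show that for every large $N$ and \emph{every} $m$, some $N$ positive definite matrices cannot be mapped to $m\times m$ positive definite matrices with $\delta_2^+$ distorted by at most $N^{1/27}$, even up to scale. Distortion $\sqrt N$ is always attainable with $m=N$. For matrices with eigenvalues in $[1,2]$ and a fixed distortion greater than $2$, a dimension depending only on $N$ does suffice. We deduce from $\mathrm{MIP}^*=\mathrm{RE}$ that no computable function bounds this dimension, even if the distortion is allowed to grow as any computable function of order $N^{o(1)}$.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

The cone $\bS^n_{++}$ of $n\times n$ positive definite matrices carries two basic structures that are invariant under congruence. One is the \emph{Riemannian distance}
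\[
\delta_2(A,B)=\Bigl[\sum\nolimits_{j=1}^n\log^2\lambda_j(A^{-1}B)\Bigr]^{1/2}.
\]
The other is the partial order $\preceq$, which describes containment of the ellipsoids $\mathcal E_A=\{x: x^*Ax\le 1\}$. Lim, Sepulchre, and Ye \cite{LSY} combined the two in order to compare $A\in\bS^m_{++}$ with $B\in\bS^n_{++}$, where $m\le n$. They proved that the distance from $\mathcal E_A$ to the ellipsoids inside $\mathcal E_B$, and the distance from $\mathcal E_B$ to the ellipsoids around $\mathcal E_A$, are both equal to\footnote{The displayed formula in the arXiv version of \cite{LSY} has $\min$ in place of $\max$. The proof there gives \eqref{eq:delta+}.}
\begin{equation}\label{eq:delta+}
\delta_2^+(A,B)=\Bigl[\sum\nolimits_{j=1}^m\max\{0,\log\lambda_j(A^{-1}B_{11})\}^2\Bigr]^{1/2},
\end{equation}
with $B_{11}$ the leading $m\times m$ block of $B$. They call this the geometric distance. We will call it the \emph{containment distance}, to keep it apart from $\delta_2$. For $m=n$ it determines both structures:
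\[
\delta_2(A,B)^2=\delta_2^+(A,B)^2+\delta_2^+(B,A)^2,\qquad \delta_2^+(A,B)=0\iff B\preceq A\iff\mathcal E_A\subseteq\mathcal E_B .
\]
There are related distances for subspaces \cite{YL}, probability distributions \cite{CL}, and semidefinite matrices \cite{LY} of different dimensions.

Formula \eqref{eq:delta+} says that two ellipsoids may be compared in the smaller of their two dimensions. In applications one has many matrices, and one would like to replace all of them by smaller matrices with about the same mutual distances \cite{HSH}. For $N$ points of a Euclidean space, the Johnson--Lindenstrauss lemma \cite{JL} does this in dimension $O(\log N)$. How many dimensions are needed for $N$ ellipsoids? Our answer is the following:
\begin{quote}
\emph{For large $N$, no dimension depending only on $N$ suffices to reproduce the containment distances between $N$ ellipsoids, even within a factor $N^{1/27}$. For nearly round ellipsoids and a factor greater than $2$, such a dimension exists, but it is not bounded by any computable function of $N$.}
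\end{quote}
The new ellipsoids may depend on the old ones in any way, and all distances may be rescaled. The second statement remains true for factors such as $N^{1/\log\log N}$. The precise results are Theorems~\ref{thm:infinite} and \ref{thm:uncomputable}.

Dimension reduction has mostly been studied for symmetric distances. It holds in hyperbolic space \cite{BM}, and logarithmic dimension fails in $\ell_p$ for $2<p<\infty$ \cite{NR}. At constant distortion, polynomial dimension is necessary in $\ell_1$ \cite{BC} and in the nuclear norm \cite{NPS}. The work closest to ours is that of Regev and Vidick \cite{RV}, who used anticommuting matrices and ideas from nonlocal games to get an exponential lower bound for the nuclear norm at distortion $1+N^{-c}$. All such bounds must stop at logarithmic distortion. Indeed, by \cite{Bourgain} and \cite{JL}, every $N$-point metric space embeds with distortion $O(\log N)$ in the diagonal matrices of size $O(\log N)$ under $\delta_2$. Our theorems go far beyond this range, and they concern $\delta_2^+$ and not $\delta_2$. Asymmetric distances are known to embed poorly in directed $\ell_p$ spaces \cite{CMM}, which play the role of diagonal matrices here. We have to exclude noncommuting matrices as well.

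The proofs rest on two facts. First, a certain pattern of containments can be realized efficiently only by ellipsoids of comparable shapes (Section~\ref{sec:contain}). This reduces the problem to one about the Frobenius norm. Second, a monotone map from subspaces to Hermitian matrices turns each flag into a decomposition of one fixed matrix. If the flags cannot be made compatible with an inner product, these decompositions lose a constant factor, and the losses multiply under tensor products (Section~\ref{sec:proof1}). Three lines in a plane then give the first theorem. The second uses the theorem $\mathrm{MIP}^*=\mathrm{RE}$ of Ji, Natarajan, Vidick, Wright, and Yuen \cite{JNVWY}.

\subsection*{Notations and terminologies}
We write $\bS^n$, $\bS^n_+$, $\bS^n_{++}$ for the Hermitian, positive semidefinite, and positive definite $n\times n$ matrices. Our results hold over both $\bR$ and $\mathbb C$: the examples are real, and we exclude embeddings in complex matrices. Eigenvalues are ordered as $\lambda_1\ge\lambda_2\ge\cdots$. The positive part of $X\in\bS^n$ is $X_+$, the Schatten $p$-norm is $\|\cdot\|_p$, and $\|\cdot\|=\|\cdot\|_2$ is the Frobenius norm. The orthogonal projection onto a subspace $U$ is $P_U$. We write $\avg$ for a uniform average over a finite set. From now on, the two arguments of $\delta_2^+$ have the same size.

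\section{Positive definite matrices}\label{sec:pos}

We collect the standard facts that we need; see \cite{BhatiaMA,BhatiaPD,Carlen}. By the minimax principle,
\begin{equation}\label{eq:minimax}
\lambda_j(A^{-1}B)=\max_{\dim U=j}\ \min_{0\ne x\in U}\frac{x^*Bx}{x^*Ax},\qquad A\in\bS^n_{++},\ B\in\bS^n .
\end{equation}
So for positive definite $B$, this eigenvalue increases with $B$ and decreases with $A$. The function $X\mapsto\|X_+\|=\max\{\tr XW: W\succeq0,\ \|W\|\le1\}$ is monotone and subadditive. The distance $\delta_2^+$ is invariant under congruence. It satisfies the triangle inequality, as one sees by applying Horn's log-majorization for singular values to $A^{-1/2}C^{1/2}=(A^{-1/2}B^{1/2})(B^{-1/2}C^{1/2})$. We will use H\"older's inequality for Schatten norms and the following three inequalities.

\begin{theorem}\label{thm:standard}
Let $A,B\in\bS^n_{++}$ and $X,Y\in\bS^n_+$.
\begin{enumerate}[\upshape (i)]
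\item\label{it:emi} \textup{(Exponential metric increasing property)} $\delta_2(A,B)\ge\|\log A-\log B\|$.
\item\label{it:klein} \textup{(Klein's inequality)} $\tr Y^r\ge\tr X^r+r\tr\bigl(X^{r-1}(Y-X)\bigr)$ for integers $r\ge2$.
\item\label{it:jensen} \textup{(Operator Jensen inequality)} $PX^tP\preceq(PXP)^t$ for orthogonal projections $P$ and $0<t\le1$.
\end{enumerate}
\end{theorem}

For well-conditioned matrices, $\delta_2^+$ is comparable to its linear counterpart.

\begin{lemma}\label{lem:compare}
Let $A,B\in\bS^n_{++}$ and $\alpha,\beta>0$. If $A\succeq\alpha I$, then $\alpha\,\delta_2^+(A,B)\le\|(B-A)_+\|$. If $B\preceq\beta I$, then $\|(B-A)_+\|\le\beta\,\delta_2^+(A,B)$.
\end{lemma}
\begin{proof}
Suppose $A\succeq\alpha I$ and $\lambda=\lambda_j(A^{-1}B)>1$. On some $j$-dimensional subspace we have $x^*(B-A)x\ge(\lambda-1)\alpha\,x^*x$, and so $\lambda_j(B-A)\ge\alpha\log\lambda$. Suppose next that $B\preceq\beta I$ and $\nu=\lambda_j(B-A)>0$. On some $j$-dimensional subspace we have $x^*Ax\le(1-\nu/\beta)\,x^*Bx$, and so $\log\lambda_j(A^{-1}B)\ge\nu/\beta$. Square and sum over $j$.
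\end{proof}

\section{Containment patterns of ellipsoids}\label{sec:contain}

Along a chain of nested ellipsoids, the squared Riemannian distance is superadditive.

\begin{lemma}\label{lem:chain}
If $H_0\preceq H_1\preceq\dots\preceq H_K$ in $\bS^m_{++}$, then $\sum_{i=1}^K\delta_2(H_{i-1},H_i)^2\le\delta_2(H_0,H_K)^2$.
\end{lemma}
\begin{proof}
By induction and congruence we may assume $K=2$ and $H_1=I$. Then $\log H_2$ and $-\log H_0$ are positive semidefinite, so their inner product is nonnegative. Theorem~\ref{thm:standard}\eqref{it:emi} gives $\delta_2(H_0,H_2)^2\ge\|\log H_2\|^2+\|\log H_0\|^2$.
\end{proof}

Fix an integer $K\ge2$. We write
\[
\xi(R,S)\coloneqq\sum\nolimits_{j:\ \lambda_j(R^{-1}S)>K^2}\log^2\lambda_j(R^{-1}S)
\]
for the part of $\delta_2^+(R,S)^2$ that comes from large eigenvalues. The next lemma concerns the standard example of order dimension theory \cite{DM}. It says that on this pattern, large eigenvalues contribute little.

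\begin{lemma}\label{lem:crown}
Let $A,C,R_1,\dots,R_K,S_1,\dots,S_K\in\bS^m_{++}$. Suppose $A\preceq S_i\preceq C$ for all $i$, and $S_j\preceq R_i$ for all $j\ne i$. Then
\[
\avg_i\ \xi(R_i,S_i)\le\frac4K\,\delta_2(A,C)^2 .
\]
\end{lemma}
\begin{proof}
Let $H_i=\bigl(S_1+\dots+S_i+(K-i)A\bigr)/K$. Then $A=H_0\preceq\dots\preceq H_K\preceq C$. Moreover $H_{i-1}\preceq R_i$ and $H_i\succeq S_i/K$. Hence, whenever $\lambda=\lambda_j(R_i^{-1}S_i)>K^2$, we have $\lambda_j(H_{i-1}^{-1}H_i)\ge\lambda/K\ge\lambda^{1/2}$. It follows that $\xi(R_i,S_i)\le4\,\delta_2(H_{i-1},H_i)^2$. Now apply Lemma~\ref{lem:chain}.
\end{proof}

Nearly round ellipsoids can realize this pattern with each $S_i$ far from satisfying $S_i\preceq R_i$, however large $K$ is. We will take $S_i=I+Q_i$ and $R_i=2I-Q_i$, with $Q_i$ as follows.

\begin{lemma}\label{lem:clifford}
For every positive multiple $q$ of $2^K$ there are real $Q_1,\dots,Q_K\in\bS^q$ with
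\[
0\preceq Q_i\preceq I,\qquad Q_i+Q_j\preceq I\quad(i\ne j),\qquad\|(2Q_i-I)_+\|^2\ge q/100 .
\]
\end{lemma}
\begin{proof}
The $q\times q$ matrices $\Gamma_i=\begin{bsmallmatrix}1&0\\0&-1\end{bsmallmatrix}^{\otimes(i-1)}\otimes\begin{bsmallmatrix}0&1\\1&0\end{bsmallmatrix}\otimes I$ are symmetric, have trace zero, square to $I$, and anticommute. So $(\Gamma_i+\Gamma_j)^2=2I$ for $i\ne j$. Let $Q_i=\frac27(I+\Gamma_i)$. Then $Q_i+Q_j\preceq\frac27(2+\sqrt2)I\preceq I$, and $2Q_i-I$ has the eigenvalue $1/7$ with multiplicity $q/2$.
\end{proof}

Once large eigenvalues are under control, we may pass to the Frobenius norm without losing the order. For $R\in\bS^m_{++}$, let
\[
\Phi_R:\bS^m_{++}\to\bS^m,\qquad\Phi_R(A)\coloneqq-(I+R^{-1/2}AR^{-1/2})^{-1}.
\]

\begin{lemma}\label{lem:flatten}
Let $A,B,R,S,T\in\bS^m_{++}$.
\begin{enumerate}[\upshape (i)]
\item\label{it:up} If $A\preceq B$, then $\Phi_R(A)\preceq\Phi_R(B)$ and $\|\Phi_R(B)-\Phi_R(A)\|\le\delta_2(A,B)$.
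\item\label{it:low} If $R\preceq T$, then $16K^4\,\bigl\|\bigl(\Phi_R(S)-\Phi_R(T)\bigr)_+\bigr\|^2\ge\delta_2^+(T,S)^2-\xi(R,S)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We may assume $R=I$. In \eqref{it:up} we have $(I+B)^{-1}\preceq(I+A)^{-1}\preceq I$. By Lemma~\ref{lem:compare} with $\beta=1$, the norm in question is at most $\delta_2(I+A,I+B)$. This is at most $\delta_2(A,B)$ by \eqref{eq:minimax}, since $1\le x^*(I+B)x/x^*(I+A)x\le x^*Bx/x^*Ax$.

For \eqref{it:low}, let $X=(I+S)^{-1}$ and $Y=(I+T)^{-1}$, so that $\Phi_I(S)-\Phi_I(T)=Y-X$. Let $r$ be the number of eigenvalues of $S$ that exceed $K^2$. Suppose $j\ge1$ and $\lambda=\lambda_{j+r}(T^{-1}S)>1$. Since $T\succeq I$, the inequality $x^*Sx\ge\lambda x^*Tx$ implies $x^*(I+S)x\ge\frac{1+\lambda}2x^*(I+T)x$. Thus
\[
\lambda_{j+r}(X^{-1}Y)=\lambda_{j+r}\bigl((I+T)^{-1}(I+S)\bigr)\ge\tfrac{1+\lambda}2,
\]
and $x^*(Y-X)x\ge\frac{\lambda-1}2x^*Xx$ on some subspace of dimension $j+r$. On a subspace of codimension $r$ we have $x^*Xx\ge x^*x/(2K^2)$. Intersecting the two subspaces gives $\lambda_j(Y-X)\ge(\log\lambda)/(4K^2)$. This accounts for all terms of $\delta_2^+(T,S)^2$ except the first $r$. As $\lambda_j(T^{-1}S)\le\lambda_j(S)$, those terms add up to at most $\xi(I,S)$.
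\end{proof}

\section{Dimension reduction for the containment distance}\label{sec:main}

We use the usual notion of distortion, applied to ordered pairs.

\begin{definition}
A finite set $\mathcal X\subseteq\bS^n_{++}$ \emph{embeds in $\bS^m_{++}$ with distortion $D$} if there are a map $F:\mathcal X\to\bS^m_{++}$ and a scale $s>0$ such that
\begin{equation}\label{eq:embed}
s\,\delta_2^+(A,B)\le\delta_2^+\bigl(F(A),F(B)\bigr)\le Ds\,\delta_2^+(A,B)\qquad\text{for all }A,B\in\mathcal X .
\end{equation}
Let $\mu(N,D)$ be the least $m$ such that, for every $n$, every set of at most $N$ matrices in $\bS^n_{++}$ embeds in $\bS^m_{++}$ with distortion $D$. If there is no such $m$, let $\mu(N,D)=\infty$. Define $\mu_\circ(N,D)$ in the same way, using only sets $\mathcal X$ whose members satisfy $I\preceq A\preceq2I$. No such restriction is placed on $F(A)$.
\end{definition}

These are our main results.

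\begin{theorem}\label{thm:infinite}
For all sufficiently large $N$, we have $\mu(N,N^{1/27})=\infty$.
\end{theorem}

\begin{theorem}\label{thm:uncomputable}
\begin{enumerate}[\upshape (i)]
\item\label{it:finite} For all $N$ and all $D>2$, we have $\mu_\circ(N,D)<\infty$.
\item\label{it:unc} Let $D$ and $f$ be computable functions from the positive integers to the positive integers, with $\log D(N)=o(\log N)$. Then $\mu_\circ\bigl(N,D(N)\bigr)>f(N)$ for infinitely many $N$.
\end{enumerate}
\end{theorem}

The proofs occupy Sections~\ref{sec:proof1} and \ref{sec:proof2}. Before giving them, we record a few observations.

A map $F$ satisfying \eqref{eq:embed} preserves zero distances, and so it is \emph{monotone}: $A\preceq B$ implies $F(A)\preceq F(B)$. For such a pair, $\delta_2(F(A),F(B))=\delta_2^+(F(A),F(B))$. We will use these facts without comment. Also, an embedding in $\bS^m_{++}$ gives one in every larger dimension, by $A\mapsto A\oplus I$.

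The distortion in Theorem~\ref{thm:infinite} is best possible up to the value of the exponent, as Fr\'echet's embedding shows.

\begin{proposition}\label{prop:frechet}
For all $N$, we have $\mu(N,\sqrt N)\le N$.
\end{proposition}
\begin{proof}
For $\mathcal X=\{A_1,\dots,A_N\}$, let $F(A)=\diag\bigl(e^{\delta_2^+(A_1,A)},\dots,e^{\delta_2^+(A_N,A)}\bigr)$. We have $\delta_2^+(A_i,B)-\delta_2^+(A_i,A)\le\delta_2^+(A,B)$, with equality when $A_i=A$. This gives \eqref{eq:embed} with $s=1$ and $D=\sqrt N$.
\end{proof}

So the required dimension drops from infinity to at most $N$ somewhere between distortions $N^{1/27}$ and $N^{1/2}$. We do not know where. Nor do we know whether Theorem~\ref{thm:uncomputable}\eqref{it:unc} holds for distortion $N^c$ with a fixed $c>0$.

The sets that prove Theorem~\ref{thm:infinite} contain ill-conditioned matrices, and distances at two scales whose ratio grows with the target dimension. Theorem~\ref{thm:uncomputable}\eqref{it:finite} shows that they could not be chosen between $I$ and $2I$.

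\section{Proof of Theorem~\ref{thm:infinite}}\label{sec:proof1}

The main step is Proposition~\ref{prop:decay}, which we state in enough generality to serve in Section~\ref{sec:proof2} as well.

\subsection{Flags in prescribed relative position}

A \emph{game} consists of a finite set $V$, an integer $h\ge1$, a nonempty set $E$ of ordered pairs of distinct elements of $V$, called edges, and a set $W_e\subseteq[h]^2$ for each $e\in E$. Here $[h]=\{1,\dots,h\}$. We require every $v\in V$ to lie on an edge. We write $e=(e^1,e^2)$ and $w=(w^1,w^2)$, and we let
\[
g\coloneqq\max\Bigl\{2,\ h|V|,\ \sum\nolimits_{e\in E}|W_e|\Bigr\}.
\]

\begin{definition}
A \emph{realization} of the game in $\bR^d$, $d\ge1$, consists of a flag $U_{v,1}\subseteq\dots\subseteq U_{v,h}=\bR^d$ for each $v\in V$, and a decomposition $\bR^d=\bigoplus_{w\in W_e}L_{e,w}$ for each $e\in E$, such that
\[
U_{e^\sigma,a}=\bigoplus\nolimits_{w\in W_e:\ w^\sigma\le a}L_{e,w}\qquad\text{for all }e\in E,\ \sigma\in\{1,2\},\ a\in[h].
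\]
Zero subspaces are allowed. The realization is \emph{orthogonal} if all the decompositions are orthogonal.
\end{definition}

Fix a realization and an integer $k\ge1$, and let $\mathcal H=(\bR^d)^{\otimes k}$. For $0\le t\le k$, order $[h]^t$ lexicographically. For $\bv\in V^t$ and $\ba\in[h]^t$, let
\[
U^+_{\bv,\ba}\coloneqq\sum\nolimits_{\bb\le\ba}U_{v_1,b_1}\otimes\dots\otimes U_{v_t,b_t}\otimes(\bR^d)^{\otimes(k-t)},
\]
and let $U^-_{\bv,\ba}$ be the same sum over $\bb<\ba$. For $t=0$ these are $\mathcal H$ and $0$. For $t<k$ and any $v\in V$, the definition gives
\begin{equation}\label{eq:telescope}
U^-_{(\bv,v),(\ba,1)}=U^-_{\bv,\ba},\qquad U^-_{(\bv,v),(\ba,a+1)}=U^+_{(\bv,v),(\ba,a)}\quad(a<h),\qquad U^+_{(\bv,v),(\ba,h)}=U^+_{\bv,\ba}.
\end{equation}

For $\be\in E^t$, let $W_\be=W_{e_1}\times\dots\times W_{e_t}$. For $\bw\in W_\be$ and $\sigma\in\{1,2\}^t$, let $\be^\sigma=(e_1^{\sigma_1},\dots,e_t^{\sigma_t})\in V^t$, and define $\bw^\sigma\in[h]^t$ likewise. For $t=k$, let
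\[
L_{\be,\bw}\coloneqq L_{e_1,w_1}\otimes\dots\otimes L_{e_k,w_k},\qquad L'_{\be,\bw}\coloneqq\bigoplus\nolimits_{\bw'\ne\bw}L_{\be,\bw'},
\]
so that $\mathcal H=L_{\be,\bw}\oplus L'_{\be,\bw}$. The lexicographic order extends the coordinatewise order. Hence $U^+_{\be^\sigma,\ba}$ is the sum of those $L_{\be,\bw}$ with $\bw^\sigma\le\ba$, and $U^-_{\be^\sigma,\ba}$ is the sum of those with $\bw^\sigma<\ba$. In particular,
\begin{equation}\label{eq:sandwich}
L_{\be,\bw}\subseteq U^+_{\be^\sigma,\bw^\sigma},\qquad U^-_{\be^\sigma,\bw^\sigma}\subseteq L'_{\be,\bw}\qquad\text{for all }\sigma\in\{1,2\}^k .
\end{equation}

Let $\mathcal U_k$ be the set of all the subspaces $U^\pm_{\bv,\ba}$, $L_{\be,\bw}$, and $L'_{\be,\bw}$. By \eqref{eq:telescope}, each nonzero $U^\pm_{\bv,\ba}$ is one of the $U^+$ with $t=k$. So $|\mathcal U_k|\le3g^k+1\le4g^k$.

\subsection{Bounding monotone maps}

For an integer $p\ge2$, let $\gamma_p(m)$ be the least constant $\gamma$ such that
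\begin{equation}\label{eq:gamma}
\avg_{e=(u,v)\in E}\ \sum_{(a,b)\in W_e}\tr\Bigl(\frac{M_{u,a}+M_{v,b}}2\Bigr)^p\le\gamma\,\tr C^p
\end{equation}
whenever $C$ and $M_{v,a}$ are complex matrices in $\bS^m_+$ with $\sum_aM_{v,a}=C$ for every $v\in V$. The point of this definition is that it can be iterated. The idea of replacing the value of a game by a norm-like quantity that behaves well under products comes from the work of Dinur and Steurer \cite{DS} and of Dinur, Steurer, and Vidick \cite{DSV} on parallel repetition.

\begin{proposition}\label{prop:decay}
Let $G:\mathcal U_k\to\bS^m$ and $\ell>0$. Suppose that for all $U\subseteq U'$ in $\mathcal U_k$,
\[
G(U)\preceq G(U')\qquad\text{and}\qquad\|G(U')-G(U)\|^2\le\ell^2(\dim U'-\dim U).
\]
Then for every integer $p\ge2$,
\[
\avg_{\be\in E^k}\ \sum_{\bw\in W_\be}\bigl\|\bigl(G(L_{\be,\bw})-G(L'_{\be,\bw})\bigr)_+\bigr\|^2\le4\,\gamma_p(m)^{2k/p}\,\ell^2d^k .
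\]
\end{proposition}
\begin{proof}
Let $C=G(\mathcal H)-G(0)$. For tuples of any length $t\le k$, let
\[
M_{\bv,\ba}=G(U^+_{\bv,\ba})-G(U^-_{\bv,\ba}),\qquad Z_{\be,\bw}=\avg_{\sigma\in\{1,2\}^t}M_{\be^\sigma,\bw^\sigma}.
\]
These matrices lie between $0$ and $C$, and they equal $C$ for $t=0$. Let $\theta=\frac12-\frac1p$. For $0\preceq X\preceq C$, write $\widehat X=C^{-\theta}XC^{-\theta}$, with powers taken on the range of $C$. Then $X=C^\theta\widehat XC^\theta$, and $\tr\widehat C^{\,p}=\|C\|^2\le\ell^2d^k$.

Fix $t<k$, $\be\in E^t$, and $\bw\in W_\be$. Consider the positive semidefinite matrices $\avg_\sigma\widehat M_{(\be^\sigma,v),(\bw^\sigma,a)}$, indexed by $v\in V$ and $a\in[h]$. By \eqref{eq:telescope}, their sum over $a$ is $\widehat Z_{\be,\bw}$ for every $v$. So \eqref{eq:gamma} applies and gives
\[
\avg_{e\in E}\sum_{w\in W_e}\tr\widehat Z^{\,p}_{(\be,e),(\bw,w)}\le\gamma_p(m)\tr\widehat Z^{\,p}_{\be,\bw}.
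\]
By induction on $t$,
\begin{equation}\label{eq:iterate}
\avg_{\be\in E^k}\sum_{\bw\in W_\be}\tr\widehat Z^{\,p}_{\be,\bw}\le\gamma_p(m)^k\,\ell^2d^k .
\end{equation}

Now fix $\be\in E^k$ and $\bw\in W_\be$, drop them from the notation, and let $\Delta=G(L)-G(L')$. By \eqref{eq:sandwich} we have $\Delta\preceq M_{\be^\sigma,\bw^\sigma}$ for all $\sigma$, and so $\Delta\preceq Z$. For $p=2$ the result follows at once from \eqref{eq:iterate}.

Let $p>2$, and let $P$ be the projection onto the range of $\Delta_+$. Then $0\preceq\Delta_+\preceq PZP=PC^\theta\widehat ZC^\theta P$. H\"older's inequality and Theorem~\ref{thm:standard}\eqref{it:jensen} give
\[
\|\Delta_+\|\le\|\widehat Z\|_p\,\|PC^{2\theta}P\|_{1/\theta}\le\|\widehat Z\|_p\,\|PCP\|^{2\theta}.
\]
Also $0\preceq PCP\preceq P(C+\Delta)P$, and
\[
\|C+\Delta\|\le\|G(L)-G(0)\|+\|G(\mathcal H)-G(L')\|\le2\ell\sqrt{\dim L}.
\]
Therefore
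\[
\|\Delta_+\|^2\le(\tr\widehat Z^{\,p})^{2/p}\,(4\ell^2\dim L)^{1-2/p}.
\]
Sum over $\bw$, average over $\be$, and apply the scalar H\"older inequality. Since $\sum_\bw\dim L_{\be,\bw}=d^k$, the result follows from \eqref{eq:iterate}.
\end{proof}

\subsection{Three lines in a plane}

The \emph{triangle game} has $V=\{1,2,3\}$, $h=2$, $E=\{(1,2),(2,3),(3,1)\}$, and $W_e=\{(1,2),(2,1)\}$ for every $e$. Thus $g=6$. Any three distinct lines $U_{1,1},U_{2,1},U_{3,1}$ realize it in $\bR^2$, with $L_{(u,v),(1,2)}=U_{u,1}$ and $L_{(u,v),(2,1)}=U_{v,1}$. The three lines cannot be pairwise orthogonal, and this has a quantitative consequence.

\begin{lemma}\label{lem:triangle}
For the triangle game, $\gamma_2(m)\le7/8$ for all $m$.
\end{lemma}
\begin{proof}
Let $B_v=M_{v,1}-M_{v,2}$. Then $\|C\|^2-\|B_v\|^2=4\tr M_{v,1}M_{v,2}\ge0$. The edge $(u,v)$ contributes $\frac12\|C\|^2+\frac18\|B_u-B_v\|^2$ to \eqref{eq:gamma}. The sum of $\|B_u-B_v\|^2$ over the three edges is at most $3\sum_v\|B_v\|^2\le9\|C\|^2$. So the average contribution is at most $(\frac12+\frac38)\|C\|^2$.
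\end{proof}

We now put the triangle game next to a much larger copy of the pattern in Lemma~\ref{lem:clifford}. The pattern forces the scale $s$ to be small, and at a small scale the triangle game cannot be embedded.

\begin{proof}[Proof of Theorem~\ref{thm:infinite}]
Let $N$ be large, $D=N^{1/27}$, and $K=\lceil3200D^2\rceil$. Let $k$ be the largest integer with $4\cdot6^k\le N/2$, and form $\mathcal U_k$ for the triangle game. For $U\in\mathcal U_k$, let $A_U=\exp(\tau P_U)$ with $\tau>0$. If $U\subseteq U'$, then
\begin{equation}\label{eq:nested}
A_U\preceq A_{U'}\qquad\text{and}\qquad\delta_2^+(A_U,A_{U'})^2=\tau^2(\dim U'-\dim U).
\end{equation}
Each $L=L_{\be,\bw}$ is a line, and $L'$ is a hyperplane that does not contain it. For a unit normal $x$ of $L'$ we have $x^*A_{L'}x=1$ and $x^*A_Lx\ge e^\tau\,x^*P_Lx$, where $x^*P_Lx>0$. We may therefore fix $\tau$, depending on $k$, so large that
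\begin{equation}\label{eq:witness}
\delta_2^+(A_{L'},A_L)\ge\tau/2\qquad\text{for all }L=L_{\be,\bw}.
\end{equation}

Let $m$ be given. Take $Q_1,\dots,Q_K$ from Lemma~\ref{lem:clifford}, with $q$ to be chosen. Let $\mathcal X$ consist of the matrices
\[
X\oplus I_{2^k}\quad\text{for }X\in\{I_q,\ 2I_q,\ I_q+Q_i,\ 2I_q-Q_i\},\qquad\text{and}\qquad I_q\oplus A_U\quad\text{for }U\in\mathcal U_k .
\]
For large $N$ we have $|\mathcal X|\le2K+2+N/2\le N$. Suppose that $F:\mathcal X\to\bS^m_{++}$ satisfies \eqref{eq:embed}. We omit the identity blocks from the notation, as they do not affect distances within either family.

Let $S_i=F(I+Q_i)$ and $R_i=F(2I-Q_i)$. By Lemmas~\ref{lem:compare} and \ref{lem:clifford},
\[
\delta_2^+(R_i,S_i)^2\ge s^2q/400,\qquad\delta_2\bigl(F(I),F(2I)\bigr)^2\le D^2s^2q .
\]
On the other hand, $\delta_2^+(R_i,S_i)^2\le4m\log^2K+\xi(R_i,S_i)$. Averaging over $i$ and applying Lemma~\ref{lem:crown} with $A=F(I)$ and $C=F(2I)$, we get
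\[
\frac{s^2q}{400}\le4m\log^2K+\frac{4D^2s^2q}K\le4m\log^2K+\frac{s^2q}{800}.
\]
Hence $s^2\le3200\,m\log^2K/q$. We choose $q$ so large that this bound implies $Ds\tau2^{k/2}\le\log2$.

Let $G(U)=F(A_U)$. After a congruence, $G(0)=I$. By \eqref{eq:nested} we have $\delta_2(I,G(\mathcal H))\le\log2$, and so $I\preceq G(U)\preceq2I$ for all $U$. By Lemma~\ref{lem:compare} and \eqref{eq:nested}, the hypotheses of Proposition~\ref{prop:decay} hold with $\ell=2Ds\tau$. By Lemma~\ref{lem:compare} and \eqref{eq:witness}, $\|(G(L)-G(L'))_+\|\ge s\tau/2$ for every $L=L_{\be,\bw}$. Proposition~\ref{prop:decay} with $p=2$ and Lemma~\ref{lem:triangle} now give
\[
2^k\,\frac{s^2\tau^2}4\le4\Bigl(\frac78\Bigr)^k(2Ds\tau)^2\,2^k .
\]
Since $6^k>N/48$, it follows that
\[
N^{1/27}=D\ge\frac18\Bigl(\frac87\Bigr)^{k/2}\ge\frac18\Bigl(\frac N{48}\Bigr)^c,\qquad c=\frac{\log(8/7)}{2\log6}=0.0372\ldots>\frac1{27}.
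\]
This fails for all $N$ beyond a threshold that does not depend on $m$.
\end{proof}

\section{Proof of Theorem~\ref{thm:uncomputable}}\label{sec:proof2}

Part \eqref{it:finite} is a compactness argument. For part \eqref{it:unc}, we bound $\gamma_p$ from above in Lemma~\ref{lem:gap} and from below in Lemma~\ref{lem:lower}, and then compare the two bounds.

\subsection{Finiteness}

\begin{proof}[Proof of Theorem~\ref{thm:uncomputable}\eqref{it:finite}]
Suppose that for each $t$ there are matrices $X_1,\dots,X_N$ between $I$ and $2I$, depending on $t$, that do not embed in $\bS^t_{++}$ with distortion $D$. Let $d_t(i,j)=\|(X_j-X_i)_+\|$. Pass to a subsequence along which each $d_t(i,j)$ is always zero or always positive, and all ratios of the positive ones converge in $[0,\infty]$. Put two pairs in the same class if their ratio has a finite nonzero limit. For each class $c$, let $s^c_t$ be the value of $d_t$ on one fixed pair in $c$. Let $\varepsilon>0$.

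Fix $c$, and write $j\lesssim i$ if $d_t(i,j)=o(s^c_t)$. This is a preorder. Let $\bar\imath$ be the least index with $\bar\imath\lesssim i\lesssim\bar\imath$, and let $n_i=|\{j:j\lesssim i\}|$. Set
\[
H=\sum\nolimits_{(i,j):\ j\lesssim i}(X_j-X_i)_+,\qquad Y_i=(X_{\bar\imath}+n_iH)/s^c_t .
\]
Then $\|Y_i-X_i/s^c_t\|\to0$. Moreover, $j\lesssim i$ implies $Y_j\preceq Y_i$. Indeed, if also $i\lesssim j$, then $Y_j=Y_i$; otherwise $n_i\ge n_j+1$ and $X_{\bar\jmath}\preceq X_{\bar\imath}+H$. Freeze the $Y_i$ at one large value of $t$ and call them $Y_i^c$. We may arrange that for $(i,j)\in c$, the number $\|(Y^c_j-Y^c_i)_+\|$ is within a factor $1+\varepsilon$ of $\lim_td_t(i,j)/s^c_t$.

Now let $Z_i=\bigoplus_cs^c_tY^c_i$, whose size does not depend on $t$. If $d_t(i,j)=0$, then $Z_j\preceq Z_i$. If $(i,j)\in c$, then the classes of larger scale contribute nothing to $\|(Z_j-Z_i)_+\|$, and those of smaller scale contribute $o(s^c_t)$. So for large $t$, this norm is within a factor $1+2\varepsilon$ of $d_t(i,j)$ for all $i,j$. By Lemma~\ref{lem:compare} we have $\frac12d_t(i,j)\le\delta_2^+(X_i,X_j)\le d_t(i,j)$, and the map $X_i\mapsto I+\eta Z_i$ has distortion at most $2(1+3\varepsilon)^2$ for small $\eta>0$. For small $\varepsilon$ and large $t$, this is a contradiction.
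\end{proof}

\subsection{Bounding $\gamma_p$ from above}

We use $\mathrm{MIP}^*=\mathrm{RE}$ in the following form.

\begin{theorem}[Ji--Natarajan--Vidick--Wright--Yuen]\label{thm:mip}
There is an algorithm that assigns to each Turing machine a game with the following properties.
\begin{enumerate}[\upshape (i)]
\item\label{it:halt} If the machine halts, there are orthogonal projections $P_{v,a}$ on a nonzero finite-dimensional complex space with $\sum_aP_{v,a}=I$ for all $v$. For each $e=(u,v)\in E$, the projections $P_{u,a}$ and $P_{v,b}$ commute, and their product is zero unless $(a,b)\in W_e$.
\item\label{it:run} Suppose the machine does not halt. Let $m\ge1$, let $\psi\in\mathbb C^m\otimes\mathbb C^m$ be a unit vector, and let $A_{v,a},B_{v,a}\in\bS^m_+$ satisfy $\sum_aA_{v,a}=\sum_aB_{v,a}=I$ for all $v$. Then some $e=(u,v)\in E$ has $\sum_{(a,b)\in W_e}\psi^*(A_{u,a}\otimes B_{v,b})\psi\le\frac12$.
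\end{enumerate}
\end{theorem}

This is the two-player game of \cite[Section~12]{JNVWY}; see also \cite{BCV}. The set $V$ is the disjoint union of the sets of questions put to the two players, $E$ is the support of the question distribution, and $W_e$ is the set of winning answers. Statement \eqref{it:run} holds because the entangled value is at most $1/2$. Statement \eqref{it:halt} describes the perfect ``projective, consistent, and commuting'' strategy constructed there, restricted to the support of its reduced state.

In case \eqref{it:halt} the game has an orthogonal realization. Take $U_{v,a}$ to be the range of $P_{v,1}+\dots+P_{v,a}$, take $L_{e,(a,b)}$ to be the range of $P_{u,a}P_{v,b}$, and regard these as real subspaces. In case \eqref{it:run} we have the following.

\begin{lemma}\label{lem:gap}
If the machine does not halt, then $\sup_m\gamma_p(m)<1$ for some $p$.
\end{lemma}
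\begin{proof}
We first restate Theorem~\ref{thm:mip}\eqref{it:run} in terms of traces, as in \cite{SV}. If $X_{v,a}\succeq0$ and $\sum_aX_{v,a}\preceq Y$ for all $v$, then
\begin{equation}\label{eq:sound}
\min_{e=(u,v)\in E}\ \sum_{(a,b)\in W_e}\tr X_{u,a}X_{v,b}\le\tfrac12\|Y\|^2 .
\end{equation}
To see this, assume by continuity that $Y$ is invertible. Let $A_{v,a}=Y^{-1/2}X_{v,a}Y^{-1/2}$, let $B_{v,a}$ be its transpose, and let $\psi=\sum_{i,j}Y_{ij}\,e_i\otimes e_j/\|Y\|$, where the $e_i$ are the standard basis vectors. Then $\psi^*(A_{u,a}\otimes B_{v,b})\psi=\tr(X_{u,a}X_{v,b})/\|Y\|^2$. Enlarging $A_{v,1}$ and $B_{v,1}$ so that the sums equal $I$ can only increase these numbers. This proves \eqref{eq:sound}.

Suppose the lemma is false. For each even $p=2r\ge4$, choose matrices as in \eqref{eq:gamma}, of any size, with $\tr C^p=1$ and
\[
\avg_e\alpha_e\ge1-\frac1p,\qquad\text{where}\quad\alpha_e=\sum_{w\in W_e}\tr Z_{e,w}^p,\quad Z_{(u,v),(a,b)}=\frac{M_{u,a}+M_{v,b}}2 .
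\]
All the $M$'s and $Z$'s lie between $0$ and $C$, so they have $p$-norm at most $1$. We will show that $X_{v,a}=M_{v,a}^r$ violates \eqref{eq:sound} for large $p$. Below, $o(1)$ refers to $p\to\infty$ with the game fixed. Fix an edge $e=(u,v)$ and let $X_w=Z_{e,w}^r$, so that $\alpha_e=\sum_w\|X_w\|^2$.

We claim that the $X_w$ are almost orthogonal:
\begin{equation}\label{eq:orth}
\tr X_wX_{w'}\le\sqrt{8/p}\qquad\text{for }w\ne w'.
\end{equation}
Let $w=(a,b)$ and $w'=(a',b')$. By symmetry, assume $a\ne a'$. Write $Z=Z_{e,w}$, $T=Z_{e,w'}$, $M=M_{u,a}$, and $H=M-Z$. The matrix $Z^2+H^2=\frac12(M_{u,a}^2+M_{v,b}^2)$ has $r$-norm at most $1$, and $C-T\succeq\frac12M$. Apply Klein's inequality to $(Z^2,Z^2+H^2)$ with exponent $r$, and to $(T,C)$ with exponent $p$. We obtain
\[
\|Z^{r-1}H\|^2=\tr Z^{p-2}H^2\le2/p,\qquad\|M^{1/2}T^{r-1/2}\|^2=\tr T^{p-1}M\le2/p .
\]
Since $Z^r=Z^{r-1}M-Z^{r-1}H$, the Cauchy--Schwarz inequality gives
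\[
\tr Z^rT^r\le\|T^{1/2}Z^{r-1}M^{1/2}\|\,\|M^{1/2}T^{r-1/2}\|+\|Z^{r-1}H\|\,\|T^r\| .
\]
Here $\|T^r\|\le1$, and $\|T^{1/2}Z^{r-1}M^{1/2}\|\le1$ by H\"older's inequality, because $\frac1{2p}+\frac{r-1}p+\frac1{2p}=\frac12$. This proves \eqref{eq:orth}.

Next, $x^*A^tx\ge(x^*Ax)^t$ for $A\succeq0$, $t\ge1$, and unit $x$. Using this in an eigenbasis of $Z_{e,w}$, together with the convexity of $z\mapsto z^r$, we get for $w=(a,b)$
\[
\tr X_wC^r\ge\|X_w\|^2,\qquad\tr X_w(X_{u,a}+X_{v,b})\ge2\|X_w\|^2 .
\]
Using it in an eigenbasis of $M_{u,a}$, we get $\|X_{u,a}\|^2\le\tr M_{u,a}C^{p-1}$. So $\sum_a\|X_{u,a}\|^2\le1$, and likewise for $v$. Let $X'_a=\sum_{w:\,w^1=a}X_w$ and $X''_b=\sum_{w:\,w^2=b}X_w$. Expanding the squares, and using these estimates and \eqref{eq:orth}, we find
\begin{align*}
\Bigl\|C^r-\sum\nolimits_wX_w\Bigr\|^2&\le1-\alpha_e+o(1),\\
\frac12\sum\nolimits_a\|X_{u,a}-X'_a\|^2+\frac12\sum\nolimits_b\|X_{v,b}-X''_b\|^2&\le1-\alpha_e+o(1).
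\end{align*}

In particular $\alpha_e\le1+o(1)$ for every $e$. As the average of the $\alpha_e$ is at least $1-1/p$,each $\alpha_e$ tends to $1$, and both left-hand sides tend to $0$. This has two consequences. First, for every edge,
\[
\sum_{(a,b)\in W_e}\tr X_{u,a}X_{v,b}=\sum_{(a,b)\in W_e}\tr X'_aX''_b+o(1)\ge\alpha_e+o(1)=1+o(1).
\]
Second, $\|\sum_aX_{v,a}-C^r\|\to0$ for every $v\in V$. So the matrix $Y=C^r+\sum_v\bigl(\sum_aX_{v,a}-C^r\bigr)_+$ satisfies $\|Y\|\to1$, and it dominates every $\sum_aX_{v,a}$. This contradicts \eqref{eq:sound}.
\end{proof}

\subsection{Bounding $\gamma_p$ from below}

In the proof of Theorem~\ref{thm:infinite}, the two constructions were placed side by side. Here we take their tensor product.

\begin{lemma}\label{lem:lower}
Suppose a game has an orthogonal realization. Let $k,D$ be positive integers, and let $K=3200D^2$. If $m\ge\mu_\circ(4Kg^k,D)$, then
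\[
\gamma_p(m)^{2k}\ge(16K^5)^{-p}\qquad\text{for all integers }p\ge2 .
\]
\end{lemma}
\begin{proof}
Take $Q_1,\dots,Q_K$ from Lemma~\ref{lem:clifford}, with $q=2^K$. Let $U$ range over $\mathcal U_k$, let $L$ range over the $L_{\be,\bw}$, and let $1\le i\le K$. Consider the following matrices on $\mathcal H\otimes\bR^q$:
\[
P_U\otimes I,\qquad I\otimes(I-Q_i),\qquad P_L\otimes Q_i,\qquad I-P_L\otimes Q_i .
\]
They lie between $0$ and $I$, and there are at most $4g^k+K+2Kg^k\le4Kg^k$ of them. After adding $I$ to each, we get a set that admits a map $F$ into $\bS^m_{++}$ satisfying \eqref{eq:embed}. Write $\varphi(X)=F(I+X)$ and $\rho=s^2q$. Let
\[
R_i=\varphi\bigl(I\otimes(I-Q_i)\bigr),\qquad S_{L,i}=\varphi(P_L\otimes Q_i),\qquad T_{L,i}=\varphi(I-P_L\otimes Q_i).
\]
The realization is orthogonal, so $P_{L'}=I-P_L$. By Lemma~\ref{lem:clifford} and the monotonicity of $\varphi$,
\begin{equation}\label{eq:order}
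\begin{gathered}
\varphi(0)\preceq S_{L,i}\preceq\varphi(P_L\otimes I),\qquad S_{L,j}\preceq R_i\quad(j\ne i),\\
R_i\preceq T_{L,i},\qquad\varphi(P_{L'}\otimes I)\preceq T_{L,i}.
\end{gathered}
\end{equation}

We have $(2P_L\otimes Q_i-I)_+=P_L\otimes(2Q_i-I)_+$. So Lemmas~\ref{lem:compare} and \ref{lem:clifford} give
\begin{equation}\label{eq:far}
\delta_2^+(T_{L,i},S_{L,i})^2\ge\rho\dim L/400 .
\end{equation}
For $U\subseteq U'$, Lemma~\ref{lem:compare} gives
\begin{equation}\label{eq:lip}
\delta_2\bigl(\varphi(P_U\otimes I),\varphi(P_{U'}\otimes I)\bigr)^2\le D^2\rho\,(\dim U'-\dim U).
\end{equation}
By \eqref{eq:order}, \eqref{eq:lip}, and Lemma~\ref{lem:crown},
\begin{equation}\label{eq:few}
\avg_i\ \xi(R_i,S_{L,i})\le\frac4KD^2\rho\dim L=\rho\dim L/800 .
\end{equation}

Define $G_i:\mathcal U_k\to\bS^m$ by $G_i(U)=\Phi_{R_i}\bigl(\varphi(P_U\otimes I)\bigr)$. By Lemma~\ref{lem:flatten}\eqref{it:up} and \eqref{eq:lip}, each $G_i$ satisfies the hypotheses of Proposition~\ref{prop:decay} with $\ell^2=D^2\rho$. By \eqref{eq:order},
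\[
G_i(L)-G_i(L')\succeq\Phi_{R_i}(S_{L,i})-\Phi_{R_i}(T_{L,i}).
\]
Lemma~\ref{lem:flatten}\eqref{it:low}, together with \eqref{eq:far} and \eqref{eq:few}, therefore yields
\[
\avg_i\ \bigl\|\bigl(G_i(L)-G_i(L')\bigr)_+\bigr\|^2\ge\frac{\rho\dim L}{12800K^4}.
\]
Sum over $\bw$, average over $\be$, and apply Proposition~\ref{prop:decay} to each $G_i$. We get
\[
\frac{\rho\,d^k}{12800K^4}\le4\,\gamma_p(m)^{2k/p}D^2\rho\,d^k ,
\]
that is, $1\le16K^5\,\gamma_p(m)^{2k/p}$.
\end{proof}

It remains to compare the two bounds.

\begin{proof}[Proof of Theorem~\ref{thm:uncomputable}\eqref{it:unc}]
Suppose that $\mu_\circ(N,D(N))\le f(N)$ for all $N\ge N_0$. Given a Turing machine, compute its game by Theorem~\ref{thm:mip}. Let $N_k=g^{2k}$ and $K_k=3200D(N_k)^2$, and note that $\log K_k=o(k)$. Search through all pairs of integers $k\ge1$ and $p\ge2$ for one that satisfies
\begin{equation}\label{eq:search}
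N_k\ge N_0,\qquad4K_k\le g^k,\qquad\gamma_p\bigl(f(N_k)\bigr)^{2k}<(16K_k^5)^{-p}.
\end{equation}
Each pair can be tested in finite time. Indeed, $\gamma_p(m)$ is the maximum of an explicit polynomial over an explicit compact semialgebraic set, both defined over $\mathbb Q$, so Tarski's decision procedure \cite{Tarski} applies.

Suppose the machine halts. Then the game has an orthogonal realization. The first two conditions in \eqref{eq:search} give $\mu_\circ(4K_kg^k,D(N_k))\le f(N_k)$, so the third fails by Lemma~\ref{lem:lower}. The search never succeeds.

Suppose the machine does not halt. Take $p$ from Lemma~\ref{lem:gap}. Then $\gamma_p(f(N_k))^{2k}$ decays exponentially in $k$, while $\log K_k=o(k)$. So \eqref{eq:search} holds for all large $k$, and the search succeeds.

Running the search alongside the machine would therefore decide the halting problem, which is impossible.
\end{proof}

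\end{document}
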